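\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title{Sharp Tolerances for the Proximal Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal method of multipliers accepts an approximate solution of its $k$-th subproblem when the error is at most $\epsilon_k$ times the $r$-th power of the step, capped at one. The standard convergence theorem requires $\sum_k\epsilon_k<\infty$. We determine which tolerances guarantee convergence for $0<r\le1$, and also for $1<r<2$ when the set of saddle points is bounded.

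If the penalty parameters are only bounded away from zero, the exact condition is $\sum_k\epsilon_k^{2/(2-r)}<\infty$. If they are also bounded above, or increase at a polynomial rate, the exact condition on a nonincreasing sequence is weaker: $\epsilon_k=O(k^{r/2-1})$. Thus Rockafellar's relative criterion ($r=1$) works with $\epsilon_k=C/\sqrt k$ for every $C$, and with no nonincreasing sequence that is not $O(1/\sqrt k)$. This endpoint result is false in infinite dimensions. Its proof shows that in $\R^d$ the steps of the proximal point algorithm come close to their worst-case size $k^{-1/2}$ on only a few time scales.
\end{abstract}

\section{Introduction}
We consider the convex optimization problem
\begin{equation}\label{P}
\min_{x\in\R^n} f(x)+\phi(Ex), \tag{$\mathcal P$}
\end{equation}
where $f$ is convex and twice continuously differentiable, $\phi\colon\R^m\to\R\cup\{+\infty\}$ is closed, proper and convex, and $E$ is linear. Takeuchi \cite{Tak} carried Rockafellar's proximal method of multipliers \cite{Roc76b} over to \eqref{P} and solved its subproblems by a nonsmooth Newton method. Let
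\[
L_c(x,\lambda)=f(x)+\phi_c(Ex+\lambda/c)-\tfrac1{2c}\|\lambda\|^2,\qquad
\phi_c(v)=\min_u\left(\phi(u)+\tfrac c2\|u-v\|^2\right),
\]
be Fortin's augmented Lagrangian, and write $z_k=(x_k,\lambda_k)$. Given penalties $c_k>0$, tolerances $\epsilon_k>0$ and an exponent $r\ge0$, the method accepts any $z_{k+1}$ such that
\begin{equation}\label{pmm}
\left\{\begin{array}{l}
\displaystyle\bigl\|\nabla_xL_{c_k}(x_{k+1},\lambda_k)+c_k^{-1}(x_{k+1}-x_k)\bigr\|\le\frac{\epsilon_k}{c_k}\min\bigl(1,\|z_{k+1}-z_k\|^r\bigr),\\[8pt]
\lambda_{k+1}=\lambda_k+c_k\bigl(Ex_{k+1}-\prox_{\phi/c_k}(Ex_{k+1}+\lambda_k/c_k)\bigr).
\end{array}\right.
\end{equation}
If a saddle point exists, $\inf_kc_k>0$ and $\sum_k\epsilon_k<\infty$, then the whole sequence converges to a saddle point, even when there are many of them \cite[Thm.~3.1]{Tak}.

\medskip\noindent
\textbf{The choice of the tolerances}

The exponent $r$ plays no role in this theorem. A larger $r$ makes the test stricter, but the requirement on $\{\epsilon_k\}$ stays the same. The choice of $c_k$ and $\epsilon_k$ is among the issues left open at the end of \cite{Tak}. We ask: \emph{for a given $r$, exactly which tolerances make the method converge on every problem?}

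\medskip\noindent
\textbf{Contributions}

Let $0<r\le1$. The same statements hold for $1<r<2$ among problems with a bounded set of saddle points.
\begin{enumerate}
\item Convergence holds for all penalties with $\inf_kc_k>0$ if and only if $\sum_k\epsilon_k^{2/(2-r)}<\infty$ (Theorem~\ref{thm:A}).
\item Fix a \emph{regular} penalty sequence, for example a constant or polynomially increasing one. For nonincreasing tolerances, convergence holds if and only if $\epsilon_k=O(k^{r/2-1})$ (Theorem~\ref{thm:B}). This is our main result. Both necessity statements are proved with $n=m=2$.
\item The sufficiency part of the main result holds for every maximal monotone operator on $\R^d$ (Theorem~\ref{thm:ppa}), and it fails in Hilbert space (see the Appendix). As a by-product, the iterates of a firmly nonexpansive map of $\R^d$ with a fixed point satisfy $\sum_{k\ge1}k^{\alpha/2-1}\|z_{k+1}-z_k\|^\alpha<\infty$ for every $\alpha\in(0,2]$. The classical estimate is the case $\alpha=2$.
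\end{enumerate}

Summable absolute and relative errors were introduced by Rockafellar \cite{Roc76a}, and the criterion with a general exponent is due to Luque \cite{Luq}. Summability is still the standard hypothesis; see, e.g., \cite{LRS}. The closest earlier result known to us is that of Han and He \cite{HH}, who proved convergence under square-summable relative errors. The sufficiency part of Theorem~\ref{thm:A} is a routine extension of their result from $r=1$ to other exponents, and we include it for completeness. Their condition excludes $\epsilon_k=1/\sqrt k$.

Solodov and Svaiter \cite{SS} showed that a constant relative tolerance can fail, and they restored convergence by adding a projection step. Eckstein and Silva \cite{ES} obtained a constant tolerance for the method of multipliers by means of an auxiliary sequence. Le, Mordukhovich and Th\'era \cite{LMT} treat nonsummable errors by Tikhonov regularization and obtain approximate solutions. Here the iteration is left unchanged.

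The standard estimates for exact proximal steps go back to Br\'ezis and Lions \cite{BL}. Slow rotations are the known obstruction to improving such estimates in Hilbert space \cite{DY}, and we use them in our counterexamples. For subdifferentials on $\R^d$, convergent proximal sequences have finite length \cite{DDDL}. That theory rests on self-contractedness, which rotations do not have, and our argument is different.

Section 2 collects the facts we need on the proximal point algorithm. Section 3 states the two characterizations. Section 4 proves the finite-dimensional convergence theorem, and section 5 constructs the counterexamples.

\section{Preliminaries}
\subsection{The Lagrangian and the proximal point algorithm}
The ordinary Lagrangian of \eqref{P} is $L(x,\lambda)=f(x)+\ip{\lambda}{Ex}-\phi^*(\lambda)$. Its saddle points are the zeros of the maximal monotone operator
\[
T_L(x,\lambda)=\bigl(\nabla f(x)+E^\top\lambda,\ \partial\phi^*(\lambda)-Ex\bigr).
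\]
For a maximal monotone operator $T$, put $P_k=(I+c_kT)^{-1}$. By \cite[Prop.~3.1]{Tak}, every sequence generated by \eqref{pmm} satisfies
\begin{equation}\label{Ar}
\|z_{k+1}-P_k(z_k)\|\le\epsilon_k\min\bigl(1,\|z_{k+1}-z_k\|^r\bigr) \tag{$\mathrm A_r$}
\end{equation}
with $T=T_L$. In particular, exact minimization gives $z_{k+1}=P_k(z_k)$.

\begin{theorem}[{\cite[Thm.~1]{Roc76a}}]\label{thm:roc}
Let $T$ be a maximal monotone operator on a Hilbert space that has a zero. If $\inf_kc_k>0$ and $\sum_k\|z_{k+1}-P_k(z_k)\|<\infty$, then $\{z_k\}$ converges weakly to a zero of $T$.
\end{theorem}

\subsection{Basic estimates}
Throughout the paper we write
\[
y_k=P_k(z_k),\qquad p_k=z_k-y_k,\qquad w_k=p_k/c_k\in T(y_k),\qquad e_k=z_{k+1}-y_k.
\]
Except in section 5, we translate the variables so that $0\in T(0)$. Then
\begin{equation}\label{energy}
\|z_k\|^2=\|y_k\|^2+2\ip{p_k}{y_k}+\|p_k\|^2,\qquad \ip{p_k}{y_k}\ge0 .
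\end{equation}

\begin{lemma}\label{lem:w}
For all $k$,
\begin{equation}\label{wdiff}
\|w_{k+1}\|^2+\tfrac12\|w_{k+1}-w_k\|^2\le\|w_k\|^2+2c_{k+1}^{-2}\|e_k\|^2 .
\end{equation}
In particular, $\|w_k\|$ is nonincreasing along an exact sequence.
\end{lemma}
\begin{proof}
Let $\Delta=w_{k+1}-w_k$. Since $y_{k+1}-y_k=e_k-c_{k+1}w_{k+1}$, monotonicity gives $\ip{\Delta}{w_{k+1}}\le\ip{\Delta}{e_k}/c_{k+1}$. Hence
\[
\|w_{k+1}\|^2-\|w_k\|^2+\|\Delta\|^2=2\ip{\Delta}{w_{k+1}}\le\tfrac12\|\Delta\|^2+2c_{k+1}^{-2}\|e_k\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bdd}
Let $T$ be maximal monotone on $\R^d$ with $T^{-1}(0)$ nonempty and bounded. If $\underline c=\inf_kc_k>0$ and $e_k\to0$, then $\{z_k\}$ is bounded.
\end{lemma}
\begin{proof}
Under this assumption on $T$, the origin is interior to the range of $T$, and $T^{-1}$ is bounded near the origin \cite[Ch.~12]{RW}. So there are $\kappa,\rho>0$ such that every $v$ with $\|v\|\le\kappa$ belongs to $T(y)$ for some $\|y\|\le\rho$. Suppose that $\|y_k\|\ge\rho$, and take $v=\kappa y_k/\|y_k\|$. Monotonicity gives $\ip{w_k}{y_k}\ge\kappa(\|y_k\|-\rho)-\rho\|w_k\|$, and \eqref{energy} yields
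\[
\|z_k\|^2-\|y_k\|^2\ge2\underline c\kappa(\|y_k\|-\rho)-\rho^2 .
\]
If $\|y_k\|$ exceeds a suitable constant $\rho'$, this implies $\|y_k\|\le\|z_k\|-\underline c\kappa/2$. Therefore $\|z_{k+1}\|\le\max(\rho',\|z_k\|-\underline c\kappa/2)+\|e_k\|$ for all $k$, and the assertion follows.
\end{proof}

\section{Admissible tolerances}
From now on, $0<r<2$ and $q=2/(2-r)$. Thus $q$ is the exponent conjugate to $2/r$.

\begin{definition}
The tolerances $\{\epsilon_k\}$ are \emph{admissible} for the penalties $\{c_k\}$ if every sequence generated by \eqref{pmm} converges to a saddle point, for every problem \eqref{P} that has one. When $r>1$, we require this only for problems whose set of saddle points is bounded.
\end{definition}

\begin{definition}
The penalties are \emph{regular} if there is $\nu\ge1$ such that
\begin{equation}\label{reg}
c_k\le\nu c_\ell\quad(k\le\ell),\qquad c_\ell\le\nu c_k\quad(k\le\ell\le2k).
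\end{equation}
\end{definition}
Every sequence that is bounded above and bounded away from zero is regular. So is $c_k=c(k+1)^\beta$ for any $\beta\ge0$. Regular penalties are bounded away from zero.

\begin{theorem}\label{thm:A}
The tolerances $\{\epsilon_k\}$ are admissible for all penalties with $\inf_kc_k>0$ if and only if $\sum_k\epsilon_k^{q}<\infty$.
\end{theorem}

\begin{theorem}\label{thm:B}
Fix any regular penalties $\{c_k\}$. If
\begin{equation}\label{weak}
\sup_{k\ge1}k^{1-r/2}\epsilon_k<\infty,
\end{equation}
then $\{\epsilon_k\}$ is admissible for them. Conversely, every nonincreasing sequence that is admissible for them satisfies \eqref{weak}.
\end{theorem}

For nonincreasing sequences, the two conditions say that $\{\epsilon_k\}$ belongs to $\ell^q$ and to weak $\ell^q$, respectively. The sequence $k^{r/2-1}$ satisfies the second condition but not the first.

\begin{remark}
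There is no such gain for $r=0$. If the objective does not depend on some coordinate, the errors can move that coordinate by $\sum_k\epsilon_k$, so summability is necessary whatever the penalties are. For $r\ge1$, \eqref{Ar} implies $(\mathrm A_1)$. Hence, by Theorem~\ref{thm:ppa} below, regular penalties and $\epsilon_k=O(k^{-1/2})$ give convergence for all such $r$ without any boundedness assumption.
\end{remark}

We prove the elementary part here.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:A}]
Let $s_k=\|z_{k+1}-z_k\|$. We have $\|p_k\|^2\ge\frac12s_k^2-\|e_k\|^2$ and $\|e_k\|\le\epsilon_k\min(1,s_k^r)$. By \eqref{energy} and Young's inequality,
\[
\|z_{k+1}\|^2\le\|z_k\|^2-\tfrac12s_k^2+2(\|z_k\|+\epsilon_k)\epsilon_ks_k^r
\le\|z_k\|^2-\tfrac14s_k^2+C(1+\|z_k\|)^q\epsilon_k^q .
\]
If $r\le1$, then $q\le2$, and this inequality shows that $\{z_k\}$ is bounded. If $r>1$, boundedness follows from Lemma~\ref{lem:bdd}. Summation then gives $\sum_ks_k^2<\infty$, and H\"older's inequality gives $\sum_k\|e_k\|\le\sum_k\epsilon_ks_k^r<\infty$. Now apply Theorem~\ref{thm:roc}.
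\end{proof}

\section{The proximal point algorithm in finite dimensions}
The sufficiency part of Theorem~\ref{thm:B} follows from Lemma~\ref{lem:bdd} and the next result.

\begin{theorem}\label{thm:ppa}
Let $T$ be a maximal monotone operator on $\R^d$ that has a zero. Let $\{z_k\}$ satisfy \eqref{Ar} with regular penalties and with tolerances obeying \eqref{weak}. If $r>1$, assume also that $\{z_k\}$ is bounded. Then $\sum_k\|e_k\|<\infty$, and $\{z_k\}$ converges to a zero of $T$. Moreover,
\begin{equation}\label{lorentz}
\sum_{k\ge1}k^{\alpha/2-1}\|z_k-P_k(z_k)\|^\alpha<\infty\qquad\text{for every }\alpha\in(0,2].
\end{equation}
\end{theorem}

The idea of the proof is as follows. The errors between the times $K$ and $2K$ are significant only if the steps have size about $K^{-1/2}$. In that case the path is far longer than its diameter, so it circulates. We show that monotonicity makes the iterates of all much later blocks almost orthogonal, on average, to the directions of this circulation. On the other hand, the iterates of the block itself extend substantially in these directions. In $\R^d$ there is room for only $d$ well-separated blocks of this kind.

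In this section, $C$ denotes constants that may depend on the problem and the sequence, but not on the indices. For $j\ge0$, define
\[
I_j=\{k\mid 2^j\le k<2^{j+1}\},\qquad R_j=\max\Bigl(1,\max_{k\le2^{j+1}}\|z_k\|\Bigr),
\]
\[
A_j=\frac1{2^jR_j^2}\sum_{k\in I_j}y_ky_k^\top,\qquad B_j=\frac1{R_j^2}\sum_{k\in I_j}p_kp_k^\top,\qquad b_j=(\tr B_j)^{1/2}.
\]
Since $\|y_k\|\le\|z_k\|$, we have $0\preceq A_j\preceq I$.

\subsection{Estimates on a dyadic block}
\begin{lemma}\label{lem:block}
Let $j\ge0$ and $K=2^j$. Then $R_j\le C\sqrt K$, $b_j\le C$, and
\begin{equation}\label{block1}
\sum_{k\in I_j}\|e_k\|\le CR_j\bigl(b_j+K^{-1/2}\bigr)^r\le CR_j,\qquad
\sum_{k\in I_j}\ip{p_k}{y_k}\le CR_j^2 .
\end{equation}
If $j\ge1$, then also
\begin{equation}\label{block2}
\max_{K\le k\le2K}c_K\|w_k\|\le\frac{CR_j}{\sqrt K},\qquad
c_K^2\sum_{k\in I_j}\|w_{k+1}-w_k\|^2\le\frac{CR_j^2}{K}.
\end{equation}
\end{lemma}
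\begin{proof}
If $r\le1$, then $\|z_{k+1}\|\le\|z_k\|+\epsilon_k$ gives $R_j\le CK^{r/2}$. If $r>1$, then $R_j\le C$ by assumption. In both cases, $R_j\le C\sqrt K$ and $R_j^r\le CR_j$.

We claim that $\|e_k\|\le Ck^{r/2-1}(\|p_k\|+1/k)^r$ for $k\ge1$. Since $z_{k+1}-z_k=e_k-p_k$, this follows from \eqref{Ar} whenever $\|e_k\|\le\|p_k\|+1/k$. Otherwise, $\|z_{k+1}-z_k\|\le2\|e_k\|$ and $\|e_k\|>1/k$. With $r'=\min(r,1)$, \eqref{Ar} then gives
\[
k^{r'-1}\le\|e_k\|^{1-r'}\le2\epsilon_k\le Ck^{r/2-1}.
\]
Because $r'>r/2$, this happens for only finitely many $k$, and the claim follows by enlarging $C$. Consequently,
\begin{equation}\label{err}
\|e_k\|\le\frac{CR_j}{K}\left(\frac{\sqrt K\|p_k\|}{R_j}+K^{-1/2}\right)^r\qquad(K/2\le k<2K).
\end{equation}
The mean square of $\sqrt K\|p_k\|/R_j$ over $I_j$ is $b_j^2$. As $r<2$, summing \eqref{err} gives the first inequality in \eqref{block1}. Next, $\|z_{k+1}\|^2-\|y_k\|^2\le2R_j\|e_k\|$ for $k\in I_j$. Summing \eqref{energy}, we obtain
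\[
R_j^2b_j^2+2\sum_{k\in I_j}\ip{p_k}{y_k}\le R_j^2+CR_j^2(b_j+1)^r .
\]
Using $r<2$ again, we get $b_j\le C$ and the rest of \eqref{block1}.

For \eqref{block2} we use the uniform Gronwall argument. By \eqref{reg}, $\nu^{-1}\le c_k/c_K\le\nu$ for $K/2\le k\le2K$. Put $u_k=1+Kc_K^2\|w_k\|^2/R_j^2$. For $K/2\le k<2K$, \eqref{err} gives $\|e_k\|\le CR_ju_k/K$, and so \eqref{wdiff} gives
\begin{equation}\label{gron}
u_{k+1}+\frac{Kc_K^2}{2R_j^2}\|w_{k+1}-w_k\|^2\le u_k\left(1+\frac{Cu_k}{K}\right).
\end{equation}
Since $b_{j-1},b_j\le C$ and $R_{j-1}\le R_j$, we have $\sum_{K/2\le k<2K}u_k\le CK$. Hence $u_k\le C$ for some $k\in I_{j-1}$, and the product of all the factors $1+Cu_k/K$ is bounded. It follows that $u_k\le C$ for $K\le k\le2K$, which is the first estimate in \eqref{block2}. Summing \eqref{gron} over $I_j$ gives the second.
\end{proof}

\subsection{Positions and steps}
The first lemma says that large steps in a direction require a large extent in that direction.

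\begin{lemma}\label{lem:own}
For $j\ge1$ and every unit vector $v$,
\begin{equation}\label{own}
v^\top B_jv\le C\,(v^\top A_jv)^{1/2}+C\,2^{-j/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $K=2^j$, and write $\hat u=\ip vu$ for any vector $u$. We use $p_k=z_k-z_{k+1}+e_k$ and $z_{k+1}=y_k+e_k$, and sum by parts:
\[
\sum_{k\in I_j}\hat p_k\hat w_k=\sum_{k\in I_j}\hat y_k(\hat w_{k+1}-\hat w_k)+\sum_{k\in I_j}\hat e_k\hat w_{k+1}+\hat z_K\hat w_K-\hat z_{2K}\hat w_{2K}.
\]
Multiply by $c_K/R_j^2$. The left-hand side is then at least $\nu^{-1}v^\top B_jv$. By the Cauchy--Schwarz inequality and \eqref{block2}, the first sum on the right is at most $C(v^\top A_jv)^{1/2}$. By \eqref{block1} and \eqref{block2}, the remaining terms are at most $C/\sqrt K$.
\end{proof}

The second lemma is the orthogonality between different time scales.

\begin{lemma}\label{lem:cross}
For $1\le i<j$,
\begin{equation}\label{cross}
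\tr(B_iA_j)\le C\bigl(2^{-i/2}+2^{-(j-i)/2}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $K=2^i$, $M=2^j$, $k\in I_i$ and $\ell\in I_j$. Multiply the inequality $\ip{w_k-w_\ell}{y_k-y_\ell}\ge0$ by $c_k$, and use $c_k\le\nu c_\ell$. This gives
\begin{equation}\label{oneside}
\ip{p_k}{y_\ell}\le\ip{p_k}{y_k}+\nu\ip{p_\ell}{y_\ell}+\nu R_i\|p_\ell\|,
\end{equation}
where the right-hand side is nonnegative. This bound is one-sided, but the steps of a block almost cancel:
\[
\Bigl\|\sum_{k\in I_i}p_k\Bigr\|=\Bigl\|z_K-z_{2K}+\sum_{k\in I_i}e_k\Bigr\|\le CR_i .
\]
We apply $|t|=2\max(t,0)-t$ to $t=\ip{p_k}{y_\ell}$ and sum over $k$. With \eqref{oneside}, Lemma~\ref{lem:block} and $R_i\le R_j$, we find
\[
\sum_{k\in I_i}|\ip{p_k}{y_\ell}|\le C\left(R_iR_j+K\ip{p_\ell}{y_\ell}+\frac{KR_iR_j}{\sqrt M}\right).
\]
By \eqref{block1}, the average of $\ip{p_\ell}{y_\ell}$ over $I_j$ is at most $CR_j^2/M$. This is at most $CR_iR_j/\sqrt M$, since $R_j\le C\sqrt M$ and $R_i\ge1$. Therefore
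\[
\frac1M\sum_{\ell\in I_j}\sum_{k\in I_i}|\ip{p_k}{y_\ell}|\le CR_iR_j\left(1+\frac K{\sqrt M}\right).
\]
Finally, $|\ip{p_k}{y_\ell}|\le CR_iR_j/\sqrt K$ by \eqref{block2}. Hence
\[
\tr(B_iA_j)=\frac1{MR_i^2R_j^2}\sum_{\ell\in I_j}\sum_{k\in I_i}\ip{p_k}{y_\ell}^2\le C\left(\frac1{\sqrt K}+\sqrt{\frac KM}\right).\qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{thm:ppa}}
The dimension enters only through the following count.

\begin{proposition}\label{prop:count}
There is a constant $C'$ such that, for every $\tau\in(0,1]$, at most $C'\log(2/\tau)$ indices $j\ge1$ satisfy $\|B_j\|\ge\tau$.
\end{proposition}
\begin{proof}
Fix one constant $C\ge1$ for which \eqref{own} and \eqref{cross} hold. Let $N$ be the smallest positive integer such that $\delta=(2C2^{-N/2}/\tau)^{1/2}$ satisfies
\begin{equation}\label{N}
C2^{-N/2}\le\tau/2,\qquad (1+2C/\tau)^{d+1}\delta<1 .
\end{equation}
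Then $N$ is at most a constant times $\log(2/\tau)$.

Suppose that at least $(d+1)N$ indices satisfy $\|B_j\|\ge\tau$. Among them we can select $j_1<\dots<j_{d+1}$ with $j_1\ge N$ and $j_{t+1}-j_t\ge N$. Let $v_t$ be a unit eigenvector for the largest eigenvalue of $B_{j_t}$, and define the seminorms $|v|_t=(v^\top A_{j_t}v)^{1/2}$. From \eqref{own} and \eqref{N}, we have $|v_t|_t\ge\tau/(2C)$. For $s<t$, the relation $\tau v_sv_s^\top\preceq B_{j_s}$ and \eqref{cross} give $|v_s|_t\le\delta$. For $s>t$, we simply use $|v_s|_t\le1$.

The $d+1$ vectors $v_s$ are linearly dependent, so $\sum_s\gamma_sv_s=0$ for some coefficients with $\sum_s|\gamma_s|=1$. Applying the $t$-th seminorm gives
\[
\frac{\tau}{2C}|\gamma_t|\le\delta+\sum_{s>t}|\gamma_s| .
\]
Thus $\Gamma_t=\delta+\sum_{s\ge t}|\gamma_s|$ satisfies $\Gamma_t\le(1+2C/\tau)\Gamma_{t+1}$, and $\Gamma_{d+2}=\delta$. Hence $1\le\Gamma_1\le(1+2C/\tau)^{d+1}\delta$, which contradicts \eqref{N}.
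\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppa}]
The numbers $b_j$ are bounded, and $b_j^2\le d\|B_j\|$. By Proposition~\ref{prop:count}, only $O(i)$ of them exceed $2^{-i}$. Therefore
\begin{equation}\label{bsum}
\sum_jb_j^\alpha<\infty\qquad\text{for every }\alpha>0 .
\end{equation}
By \eqref{block1}, $\sum_{k\in I_j}\|e_k\|\le\eta_jR_j$, where $\eta_j=C(b_j+2^{-j/2})^r$ is summable. Since $\|z_{k+1}\|\le\|z_k\|+\|e_k\|$, we have $R_j\le R_{j-1}+\eta_jR_j$. It follows that $\{R_j\}$ is bounded, and hence that $\sum_k\|e_k\|<\infty$. Theorem~\ref{thm:roc} gives convergence.

Finally, H\"older's inequality gives $\sum_{k\in I_j}k^{\alpha/2-1}\|p_k\|^\alpha\le C(R_jb_j)^\alpha$ for $0<\alpha\le2$. So \eqref{lorentz} follows from \eqref{bsum}.
\end{proof}

Every firmly nonexpansive map of $\R^d$ is the resolvent of a maximal monotone operator. Taking $c_k=1$ and $e_k=0$, we obtain the following consequence. It applies, for instance, to Douglas--Rachford splitting.

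\begin{corollary}
Let $P\colon\R^d\to\R^d$ be firmly nonexpansive with a fixed point, and let $z_{k+1}=P(z_k)$. Then $\sum_{k\ge1}k^{\alpha/2-1}\|z_{k+1}-z_k\|^\alpha<\infty$ for every $\alpha\in(0,2]$. In particular, there is no $\beta>0$ such that $\|z_{k+1}-z_k\|\ge k^{-1/2}(\log k)^{-\beta}$ for all large $k$.
\end{corollary}

\section{Necessity of the conditions}
We construct a single problem whose exact iterates pass through infinitely many rotations, each much smaller and slower than the one before. The permitted errors are then spent on moving along the solution set.

For a finite convex function $g$ on $\R^2$, consider \eqref{P} with $f=0$, $\phi=g^*$ and $E\xi=(0,\xi)$, where $\xi\in\R$. Writing $\lambda=(\lambda^{(1)},\lambda^{(2)})$, the operator $T_L$ becomes
\[
T_g(\xi,\lambda)=\bigl(\lambda^{(2)},\ \partial g(\lambda)-(0,\xi)\bigr).
\]
The \emph{exact sequence} of $g$ is defined by $z_0=0$ and $z_{k+1}=(I+c_kT_g)^{-1}(z_k)$. Here $z_k=(\xi_k,\lambda_k)$ and $w_k=(z_k-z_{k+1})/c_k\in T_g(z_{k+1})$. Explicitly, $\lambda_{k+1}$ is the minimizer of
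\[
g(\lambda)+\tfrac1{2c_k}\|\lambda-\lambda_k\|^2-\xi_k\lambda^{(2)}+\tfrac{c_k}2(\lambda^{(2)})^2,
\]
and $\xi_{k+1}=\xi_k-c_k\lambda_{k+1}^{(2)}$. Pointwise convergence of finite convex functions is locally uniform, and the function above is strongly convex. Hence, for fixed penalties, each $z_k$ depends continuously on $g$ under pointwise convergence. We refer to this fact as \emph{continuity}.

In this section, a \emph{disc} is a closed disc of positive radius whose center lies on the axis $\lambda^{(2)}=0$.

\subsection{Inserting one slow rotation}
\begin{lemma}\label{lem:stage}
Let $G\ge0$ be a finite convex function that vanishes on a disc $D$ of radius $\delta$, and let $0<\rho\le\delta/4$. Let $\inf_kc_k>0$, and let $k_*$ be an integer. Then there exist $k_0\ge k_*$ and $\omega_0>0$ with the following property.

Let $K>k_0$ and $0<\omega\le\omega_0$. Allow the penalties with $k>k_0$ to be replaced by any positive numbers, and suppose that, after the replacement,
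\begin{equation}\label{budget}
\omega^2\sum_{k=k_0+1}^Kc_k^2\le1 .
\end{equation}
Then there is a convex $\rho$-Lipschitz function $h\ge0$ that vanishes on a disc $D'\subset D$ and for which the exact sequence of $G+h$ satisfies
\begin{equation}\label{slow}
\|z_{k+1}-z_k\|\ge c_k\rho\,\omega/25\qquad(0\le k\le K).
\end{equation}
\end{lemma}
\begin{proof}
\textit{Choice of $k_0$ and $\omega_0$.} Let $g_0=G+\rho|\lambda^{(2)}|$. The point with $\xi=0$ and $\lambda$ equal to the center of $D$ is a zero of $T_{g_0}$. So the exact sequence of $g_0$ converges, and $w_k\to0$. Consider the two points of the axis at distance $2\rho$ from the center of $D$. One of them, denoted by $\bar\lambda$, satisfies $|\lim_k\lambda_k^{(1)}-\bar\lambda^{(1)}|\ge2\rho$. The function $G$ vanishes on the disc of radius $2\rho$ about $\bar\lambda$. Fix $k_0\ge k_*$ such that $\|w_{k_0}\|<\rho/4$ and $|\lambda^{(1)}_{k_0+1}-\bar\lambda^{(1)}|>\rho$.

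For $0\le\omega\le1/2$, introduce rotated coordinates $(\mu,\chi)$ by
\[
\lambda=\bar\lambda+\mu\mathbf a+\chi\mathbf b,\qquad \mathbf a=\bigl(\sqrt{1-\omega^2},\,\omega\bigr),\qquad\mathbf b=\bigl(-\omega,\,\sqrt{1-\omega^2}\bigr),
\]
and put $g_\omega=G+\rho|\chi|$. By continuity, there is $\omega_0\in(0,1/2]$ such that the exact sequence of $g_\omega$ satisfies
\[
\|w_{k_0}\|<\rho/4,\qquad|\mu_{k_0+1}|>\rho
\]
for all $\omega\le\omega_0$. These inequalities involve only $c_0,\dots,c_{k_0}$.

\textit{The exact sequence of $g_\omega$.} Put $\zeta_k=(\xi_k,\mu_k)$, and let $k\ge k_0$. By Lemma~\ref{lem:w}, $\|w_k\|<\rho/4$. The first component of $w_k$ is $\lambda^{(2)}_{k+1}=\omega\mu_{k+1}+\sqrt{1-\omega^2}\,\chi_{k+1}$. Hence
\begin{equation}\label{chi}
|\chi_{k+1}|\le\rho/2+|\mu_{k+1}| .
\end{equation}

Suppose first that $\|\zeta_{k+1}\|\le\rho/4$. Then $\|\lambda_{k+1}-\bar\lambda\|\le\rho$ by \eqref{chi}, so $g_\omega=\rho|\chi|$ near $\lambda_{k+1}$. The $\lambda$-component of $w_k$ plus $(0,\xi_{k+1})$ is a subgradient of $g_\omega$ at $\lambda_{k+1}$, and its norm is less than $\rho$. It is therefore parallel to $\mathbf b$, and $\chi_{k+1}=0$. So the $(\xi,\mu)$-component of $w_k$ is $\omega(\mu_{k+1},-\xi_{k+1})$, and we obtain
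\begin{equation}\label{rot}
\|\zeta_k\|^2=(1+c_k^2\omega^2)\|\zeta_{k+1}\|^2,\qquad\|w_k\|\ge\omega\|\zeta_{k+1}\| .
\end{equation}

Suppose next that $\|\zeta_{k+1}\|>\rho/4$. Define $\xi'$ and $\mu'$ by $(\mu',-\xi')=\frac\rho4\,\zeta_{k+1}/\|\zeta_{k+1}\|$, and set
\[
z'=(\xi',\ \bar\lambda+\mu'\mathbf a),\qquad w'=(\omega\mu',\ -\omega\xi'\mathbf a).
\]
Since $\sqrt{1-\omega^2}\,\xi'\mathbf b\in\partial g_\omega(\bar\lambda+\mu'\mathbf a)$, we have $w'\in T_{g_\omega}(z')$. Monotonicity gives
\[
\ip{w_k}{z_{k+1}-z'}\ge\ip{w'}{z_{k+1}-z'}=\tfrac14\rho\,\omega\|\zeta_{k+1}\| .
\]
By \eqref{chi}, $\|z_{k+1}-z'\|\le5\|\zeta_{k+1}\|$. Thus $\|w_k\|\ge\rho\omega/20$ in this case.

We claim that $\|w_K\|\ge\rho\omega/20$ in any case. It remains to consider $\|\zeta_{K+1}\|\le\rho/4$. Let $\ell$ be the largest index in $[k_0+1,K]$ with $\|\zeta_\ell\|>\rho/4$. Then \eqref{rot} holds for $\ell\le k\le K$. With \eqref{budget}, it gives $\|\zeta_{K+1}\|\ge e^{-1/2}\rho/4$, and the claim follows from the second part of \eqref{rot}.

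\textit{Flattening.} Let $h=\rho\max(|\chi|-\delta',0)$ with $0<\delta'\le\rho$. This function vanishes on the disc $D'\subset D$ of radius $\delta'$ about $\bar\lambda$. By continuity, the exact sequence of $G+h$ satisfies $\|w_K\|\ge\rho\omega/25$ when $\delta'$ is small. Since $\|w_k\|$ is nonincreasing, \eqref{slow} follows.
\end{proof}

\subsection{The counterexamples}
For the exact sequence of $g$, write
\[
\Sigma_K(g)=\sum_{k=0}^K\epsilon_k\min\bigl(1,\|z_{k+1}-z_k\|^r\bigr).
\]

\begin{proposition}\label{prop:slow}
Assume one of the following.
\begin{itemize}
\item[\rm(a)] $\sum_k\epsilon_k^q=\infty$.
\item[\rm(b)] Regular penalties are given, and $\{\epsilon_k\}$ is nonincreasing and violates \eqref{weak}.
\end{itemize}
Then there are a Lipschitz convex function $g\ge\max(\|\lambda\|-1,0)$ that vanishes at a point of the axis $\lambda^{(2)}=0$ and, in case {\rm(a)}, penalties $c_k\ge1$, such that $\Sigma_K(g)\to\infty$.
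\end{proposition}
\begin{proof}
We use a gliding hump construction. Start with $G_0=\max(\|\lambda\|-1,0)$, the unit disc $D_0$, and $K_0=0$. In case (a), start with $c_k=1$ for all $k$. At stage $j\ge1$ we construct a function $G_j=G_{j-1}+h_j$ that vanishes on a disc $D_j\subset D_{j-1}$, an integer $K_j>K_{j-1}$, and a number $\eta_j>0$, such that
\begin{equation}\label{robust}
\Sigma_{K_j}(G_j+h)>j\qquad\text{for every convex $\eta_j$-Lipschitz function }h .
\end{equation}
Choose $\rho_j>0$ no larger than a quarter of the radius of $D_{j-1}$ and no larger than $2^{i-j}\eta_i$ for all $1\le i<j$. Apply Lemma~\ref{lem:stage} with $G=G_{j-1}$, $\rho=\rho_j$ and $k_*=K_{j-1}$. This gives $k_0$ and $\omega_0$. For $K>k_0$, we choose the remaining data as follows and let $h_j$ be the function provided by the lemma.

In case (a), put $S=\sum_{k_0<k\le K}\epsilon_k^q$ and $\theta_k=(\epsilon_k^q/S)^{1/2}$ for $k_0<k\le K$. Take $\omega=\min(\omega_0,\min_k\theta_k)$, and replace these penalties by $c_k=\theta_k/\omega\ge1$. Then \eqref{budget} holds. Since $1+qr/2=q$, \eqref{slow} gives
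\[
\Sigma_K(G_j)\ge(\rho_j/25)^r\sum_{k_0<k\le K}\epsilon_k\theta_k^r=(\rho_j/25)^rS^{1-r/2}.
\]

In case (b), take $\omega=1/(\nu c_K\sqrt K)$. By \eqref{reg}, the condition \eqref{budget} holds, and $\omega\le\omega_0$ for large $K$. For $K/2\le k\le K$, \eqref{slow} and \eqref{reg} give $\|z_{k+1}-z_k\|\ge\rho_j/(25\nu^2\sqrt K)$. Hence
\[
\Sigma_K(G_j)\ge\tfrac12\left(\frac{\rho_j}{25\nu^2}\right)^rK^{1-r/2}\epsilon_K .
\]

In both cases, $\rho_j$ was fixed before $K$, so we can choose $K=K_j$ for which the lower bound exceeds $j$. By continuity, \eqref{robust} then holds for some $\eta_j>0$. Later stages do not change the penalties with $k\le K_j$.

The discs $D_j$ have a common point on the axis, and $G_0$ and all $h_j$ vanish there. Moreover, $\sum_{j>i}\rho_j\le\eta_i$. Therefore $g=G_0+\sum_jh_j$ is finite, convex and Lipschitz, and $g-G_i$ is convex and $\eta_i$-Lipschitz. By \eqref{robust}, $\Sigma_{K_i}(g)>i$ for every $i$.
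\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:A} and~\ref{thm:B}]
Take $g$ and $\{c_k\}$ as in Proposition~\ref{prop:slow}, and let $\{z_k\}$ be the exact sequence of $g$. Consider \eqref{P} with $n=m=2$ and
\[
x=(\xi,t),\qquad f(x)=\max(|t|-1,0)^3,\qquad Ex=(0,\xi),\qquad\phi=g^* .
\]
The function $f$ is convex and twice continuously differentiable. The saddle points are the triples $(\xi,t,\lambda)$ with $|t|\le1$ and $0\in T_g(\xi,\lambda)$. They exist because $g$ attains its minimum value $0$ on the axis. They form a bounded set: $\xi$ is bounded by the Lipschitz constant of $g$, and $\lambda$ minimizes $g$ on the axis, so that $\|\lambda\|\le1$. The qualification conditions (A1) and (A2) of \cite{Tak} also hold, with $x=0$ and $\lambda=0$, since $\phi$ is finite on the unit disc and $\phi^*$ is finite everywhere.

Put
\[
\tau_k=\min\bigl(\tfrac12,\ \epsilon_k\min(1,\|z_{k+1}-z_k\|^r)\bigr),
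\]
so that $\sum_k\tau_k=\infty$. Define $t_0=0$ and $t_{k+1}=t_k\pm\tau_k$. We use the plus sign until $t_k\ge1/2$, then the minus sign until $t_k\le-1/2$, and so on. Then $|t_k|\le1$ for all $k$, and $\{t_k\}$ does not converge.

The subproblem separates in $\xi$ and $t$. Along the sequence $(\xi_k,t_k,\lambda_k)$, the $\xi$-part is solved exactly and the multiplier update in \eqref{pmm} holds. The gradient of the subproblem at $(\xi_{k+1},t_{k+1})$ has norm $\tau_k/c_k$, and the full step has length at least $\|z_{k+1}-z_k\|$. So this divergent sequence satisfies \eqref{pmm}.
\end{proof}

\section*{Conclusion}
We have characterized the tolerances under which the proximal method of multipliers converges. With unrestricted penalties, they are the sequences in $\ell^{2/(2-r)}$. With regular penalties, the admissible nonincreasing sequences are those of order $O(k^{r/2-1})$. Neither the outer iteration nor the inner solver has to be modified.

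Two questions are not settled here. For $1<r<2$, we do not know the sharp condition when the set of saddle points is unbounded. For a fixed nondecreasing penalty sequence that is not regular, such as $c_k=2^k$, Theorem~\ref{thm:A} gives a sufficient condition that may not be the best one.

\section*{Appendix}
\subsection*{A. Infinite dimensions}
The following example, a direct sum of rotations as in \cite{DY}, shows that Theorem~\ref{thm:ppa} needs finite dimension even for a constant penalty.

\medskip\noindent
\textbf{Proposition A.1.} \textit{Let $\{\epsilon_k\}$ be nonincreasing with $\sum_k\epsilon_k^q=\infty$, and let $c_k=1$. There is a bounded skew linear operator on a Hilbert space for which some sequence satisfying \eqref{Ar} is unbounded.}

\begin{proof}
On the real Hilbert space $\R\times\ell^2(\mathbb C)$, define $T(t,\zeta)=\bigl(0,(\mathrm i\,2^{-j/2}\zeta^{(j)})_{j\ge0}\bigr)$. Put $\gamma_j=2^{j(1-r/2)}\epsilon_{2^{j+1}}$. By Cauchy's condensation test, $\sum_j\gamma_j^q=\infty$. By the converse of H\"older's inequality, there are $\beta_j\ge0$ with $\sum_j\beta_j^2\le1$ and $\sum_j\gamma_j\beta_j^r=\infty$.

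The exact iterates starting from $\zeta_0=\beta$ are $\zeta_k^{(j)}=\beta_j(1+\mathrm i\,2^{-j/2})^{-k}$. Hence $\|\zeta_{k+1}-\zeta_k\|\ge e^{-1}2^{-j/2}\beta_j$ for $k\in I_j$. Set $t_0=0$ and $t_{k+1}=t_k+\epsilon_k\min(1,\|\zeta_{k+1}-\zeta_k\|^r)$. Then $z_k=(t_k,\zeta_k)$ satisfies \eqref{Ar}, and $\lim_kt_k\ge e^{-r}\sum_j\gamma_j\beta_j^r=\infty$.
\end{proof}

For $r\le1$, the proof in section 3 is valid in any Hilbert space, with weak convergence. There, $\sum_k\epsilon_k^q<\infty$ is therefore the exact condition on nonincreasing tolerances even when the penalty is constant.

\end{document}
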